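# Sharp Limits of Classical Recovery in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage-weighted conformal prediction (LWCP) is valid for all exchangeable data and, in fixed dimension, reproduces the Student interval of the Gaussian linear model. We determine how far this recovery property extends. Let $p/n\to\gamma$ and let $z(a)$ be the two-sided normal quantile. Among all methods valid under exchangeability, the best bound on the ratio to the Student width that holds with probability tending to one, uniformly over designs, is exactly $z\big(\frac{\alpha-\gamma}{1-\gamma}\big)/z(\alpha)$ for $\gamma<\alpha$. It is infinite for $\gamma\ge\alpha$. A full conformal version of LWCP attains it. In finite samples, the expected ratio can be bounded if and only if $p+1\le\alpha(n+1)$. The obstruction already appears in polynomial regression with a uniform covariate. In contrast, we construct a non-conformal method that is valid in finite samples for every i.i.d. distribution and recovers the Student interval in probability, for all designs, whenever $n-p\to\infty$. This condition is also necessary.

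## 1 Introduction

Conformal prediction guarantees coverage without a model (Vovk et al., 2005). A basic question is what this guarantee costs when a model happens to be correct. In linear regression the benchmark is the Student interval, whose width at $x$ is proportional to $\sqrt{1+h(x)}$, where $h(x)$ is the leverage.

Existing results say that the cost is negligible. Burnaev and Vovk (2014) prove this for conformalized ridge regression and least squares. Fadnavis (2026, Theorem 3.9) obtains *classical recovery* for LWCP, which weights residuals by $(1+h)^{-1/2}$. Both theorems keep $p$ fixed, so the leverage of a typical test point tends to zero. They leave open whether recovery is possible for all designs when leverage matters.

We answer this question for all methods at once. The obstruction is that the standardized residuals of $p+1$ high-leverage points can be copies, up to sign, of a single noise variable. These points then fail together, while exchangeability allows at most $\alpha(n+1)$ failures in any one sample. Independent sampling does not impose this sample-by-sample constraint.

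**Contributions.**

1. **Exact cost under exchangeability (Theorem 3.1).** We find the optimal width inflation at every aspect ratio. Uniform recovery extends to $p=o(n)$ and no further, whatever the weight, score or predictor.
2. **Finite-sample threshold (Theorem 3.2).** A bounded expected width ratio is possible exactly when $p+1\le\alpha(n+1)$.
3. **Polynomial regression (Theorem 3.3).** At 90% coverage with a uniform covariate, every conformal method has infinite inflation when $0.44\le\gamma<1$.
4. **Recovery under i.i.d. sampling (Theorem 3.5).** If validity is required only for i.i.d. data, uniform recovery is possible exactly when $n-p\to\infty$.

### 1.1 Related Work

**Efficiency of conformal prediction.** The closest results are the two recovery theorems above. Lei et al. (2018) compare conformal and oracle bands under stability conditions. Steinberger and Leeb (2023) and Gibbs and Candès (2025) analyze leave-one-out and full conformal intervals in proportional dimension for elliptical-type designs. Hoff (2023) and Tibshirani et al. (2026) study optimality through hypothesis testing. We instead compute the worst case over designs and give matching lower bounds.

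**Independence versus exchangeability.** Conformal predictors are known to be nearly universal among predictors valid for i.i.d. data (Nouretdinov et al., 2003; Vovk, 2025a). The advantages found for the larger class involve small factors in p-values (Vovk, 2025b), labels that encode the training sample (Vovk, 2025a), or exponentially small levels (Vovk, 2025c). Our separation occurs at a fixed level, on typical data from the Gaussian linear model. It is consistent with Vovk (2025a), who averages over labels with a measure depending only on the test example. Our yardstick, the Student width, depends on the training design.

**Tools.** We use volume sampling and its formula for the expected inverse Gram matrix (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018). We also use the independence of the errors of successive Student intervals (Vovk et al., 2009) and the idea of deterministic online error control (Gibbs and Candès, 2021). The region $|x|>\sqrt{1-\gamma^2}$ behind Theorem 3.3 is the saturated region of Rakhmanov (1996), and the mixture of arcsine laws in its proof follows Buyarov and Rakhmanov (1999). We prove the versions that we need.

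## 2 Distribution-Free Recovery of the Student Interval

**Setup.** Fix $\alpha\in(0,1/2]$ and $1\le p<n$, and put $N=n+1$ and $\nu=n-p$. We observe $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ for $i\le n$, and a test covariate $X_N$. For a set $S$ of indices let
$$A_S=\sum_{i\in S}X_iX_i^\top,\qquad D_S=\det A_S,\qquad h_S(x)=x^\top A_S^{-1}x .$$
Let $\hat\beta_S$ and $\hat\sigma_S^2$ be the least squares estimate and the unbiased variance estimate on $S$. The Student interval is
$$\mathcal I_S^a(x)=x^\top\hat\beta_S\pm t_{|S|-p}(a)\,\hat\sigma_S\sqrt{1+h_S(x)},$$
where $t_m(a)$ is the $(1-a/2)$-quantile of Student's law. If $D_S=0$, it is $\mathbb R$. We write $\mathcal I=\mathcal I^\alpha_{[n]}(X_N)$ and drop the subscript $[n]$ from $h$, $\hat\beta$ and $\hat\sigma$. Let $\Psi(w)=\mathbb P(|\mathcal N(0,1)|>w)$ and $z=\Psi^{-1}$.

The *Gaussian model* $\mathcal G$ consists of all i.i.d. laws with $Y=X^\top\beta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. The law of $X$, called the *design*, is arbitrary.

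**Definition 2.1 (Validity).** A *method* maps the observations and an independent random seed, jointly measurably, to a set $\mathcal C\subset\mathbb R$. It is *exchangeably valid* if $\mathbb P(Y_N\notin\mathcal C)\le\alpha$ for every exchangeable law of the $N$ pairs. It is *i.i.d. valid* if this holds for every i.i.d. law.

Every split or full conformal method is exchangeably valid. This includes LWCP and LWCP+ with any weight.

**Definition 2.2 (Inflation factor).** Along a sequence $p=p_n$, the inflation factor of a method is
$$\kappa=\inf\Big\{K>0:\ \sup_{\mathcal G}\mathbb P\big(|\mathcal C|>K|\mathcal I|\big)\to0\Big\},$$
where $|\cdot|$ is Lebesgue measure and $\inf\emptyset=\infty$.

Let $\mathbf X$ be the $N\times p$ matrix of all covariates, and let $M$ project onto the orthogonal complement of its columns. Put $v_j=Me_j/\sqrt{M_{jj}}$, with $v_j=0$ if $M_{jj}=0$.

**Definition 2.3 (Full LWCP).** Let $k_\alpha=\lfloor\alpha N\rfloor$. For $\mathbf y=(Y_1,\dots,Y_n,y)$, include $y$ in $\mathcal C$ if at least $k_\alpha$ indices $j\le n$ satisfy $|v_j^\top\mathbf y|\ge|v_N^\top\mathbf y|$.

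This is conformal least squares with studentized residuals (Vovk et al., 2005), so it is exchangeably valid. Its $j$th score is the LWCP score with weight $(1+h)^{-1/2}$, computed with point $j$ left out.

Our second method discards a few observations, preferring those of low leverage, and runs the Student interval under an error budget.

> **Algorithm 1: Volume-sampled prediction**
>
> 1. Set $k=\lfloor\nu^{1/3}\rfloor$, $\tau=k/\sqrt\nu$, $\alpha_0=\alpha/(1+k^{-1/2}\log k)$ and $b=\lfloor(\alpha-\tau)k\rfloor$. If $\tau\ge\alpha$ or $D_{[n]}=0$, return $\mathbb R$.
> 2. Draw $m$ uniformly from $\{n-k,\dots,n-1\}$.
> 3. Draw $S\subset[n]$ of size $m$ with probability proportional to $D_S$. Order it uniformly at random, and let $S_j$ be its first $j$ elements.
> 4. For $n-k\le j<m$, let $E_j$ indicate that $\mathcal I_{S_j}^{\alpha_0}$ fails to cover the $(j+1)$th point of $S$.
> 5. If $\sum_jE_j<b$, return $\mathcal I_S^{\alpha_0}(X_N)$. Otherwise return $\mathbb R$.

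**Computational cost.** Both methods run in polynomial time. Step 3 can be carried out by deleting one row at a time, with probability proportional to one minus its current in-sample leverage (Dereziński and Warmuth, 2018).

## 3 Theoretical Results

### 3.1 Optimal Inflation Under Exchangeability

Define
$$\kappa_\alpha(\gamma)=\frac{z\big((\alpha-\gamma)/(1-\gamma)\big)}{z(\alpha)}\quad\text{for }0\le\gamma<\alpha,\qquad \kappa_\alpha(\gamma)=\infty\quad\text{for }\gamma\ge\alpha .$$

**Theorem 3.1 (Optimal inflation).** Let $p/n\to\gamma\in[0,1]$. Every exchangeably valid method has $\kappa\ge\kappa_\alpha(\gamma)$. Full LWCP has $\kappa=\kappa_\alpha(\gamma)$.

*Proof sketch.* Give the covariates widely separated norms. For the $p+1$ largest points, the standardized prediction error is then nearly the noise of the $(p+1)$th largest point. Inflating that noise preserves exchangeability and cannot be detected when one of these points is the test point. They use up $\gamma$ of the error budget, which leaves level $(\alpha-\gamma)/(1-\gamma)$ for the others. Conversely, in any design, all but about $p$ residuals are weakly correlated. Full proofs are in Appendices A.1 and A.3.

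### 3.2 Finite-Sample Threshold

**Theorem 3.2 (Sharp threshold).** Fix $n$ and $p$.

1. If $p+1\le\alpha N$, then on every data set full LWCP satisfies
$$|\mathcal C|\le\frac{\sqrt\nu}{t_\nu(\alpha)\big(1-\sqrt{p/k_\alpha}\big)}\,|\mathcal I| .$$
2. If $p+1>\alpha N$, then every exchangeably valid method satisfies, for every $K$,
$$\sup_{\mathcal G}\mathbb P\big(|\mathcal C|>K|\mathcal I|\big)\ge\frac{p+1}{n+1}-\alpha .$$
3. If $p+1>\alpha N$, then every i.i.d. valid method satisfies $\inf_K\sup_{\mathcal G}\mathbb P(|\mathcal C|>K|\mathcal I|)>0$.

Thus, under either notion of validity, $\sup_{\mathcal G}\mathbb E\big[|\mathcal C|/|\mathcal I|\big]$ can be finite if and only if $p+1\le\alpha(n+1)$. Here the ratio is taken to be zero when $\mathcal I=\mathbb R$. The lower bounds use only covariates in the unit ball. Proofs are in Appendices A.1 and A.3.

### 3.3 Polynomial Regression

The obstruction does not require covariates of widely different norms.

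**Theorem 3.3 (Polynomial features).** Let $X=(1,x,\dots,x^{p-1})$ with $x$ uniform on $[-1,1]$, and let $p/n\to\gamma\in(0,1)$. Even when $\mathcal G$ is restricted to this design, every exchangeably valid method has
$$\kappa\ge\kappa_\alpha\big(1-\sqrt{1-\gamma^2}\big)>1 .$$
In particular, $\kappa=\infty$ if $\gamma\ge\sqrt{\alpha(2-\alpha)}$.

*Proof sketch.* Least squares nearly interpolates every point with $|x|>\sqrt{1-\gamma^2}$. The standardized residuals of these points are then governed by a bounded number of directions, the next few discrete orthogonal polynomials. We inflate the noise in those directions. The full proof is in Appendix A.4.

**Remark 3.4 (Bounded leverage).** Large leverage is necessary for these lower bounds. If $\nu\to\infty$ and $h(X_N)$ is bounded in probability along a sequence of designs, then full LWCP satisfies $|\mathcal C|\le(1+o_P(1))|\mathcal I|$ (Appendix A.1).

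### 3.4 Recovery Under I.I.D. Sampling

**Theorem 3.5 (Recovery in all dimensions).**

1. **(Validity.)** Algorithm 1 is i.i.d. valid for all $n$ and $p$. In $\mathcal G$, it also has coverage at least $1-\alpha$ conditionally on all covariates.
2. **(Recovery.)** If $\nu\to\infty$, then uniformly over $\mathcal G$, on the event $\mathcal I\ne\mathbb R$, Algorithm 1 satisfies
$$|\mathcal C\,\triangle\,\mathcal I|\big/|\mathcal I|=O_P(\nu^{-1/6}\log\nu).$$
3. **(Converse.)** Every i.i.d. valid method has $\kappa\ge1$. If $\nu$ does not tend to infinity, it has $\kappa=\infty$.

*Proof sketch.* The budget controls the error rate averaged over $k$ consecutive sample sizes. Using a random sample size means discarding observations, and discarding them uniformly can increase leverage without bound. Volume sampling increases it by a factor of only $1+O(k/\nu)$ on average. Lemma A.6 shows that, for every distribution, using this subsample in place of an i.i.d. one costs at most $k/\sqrt\nu$ in coverage. Full proofs are in Appendices A.3 and A.5.

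## 4 Numerical Values

Table 1 evaluates the formulas above. It involves no simulation.

**Table 1: Inflation factors at $\alpha=0.1$, rounded.**

| $\gamma$ | 0.05 | 0.1 | 0.3 | 0.4 | 0.44 |
|---|---|---|---|---|---|
| Exchangeable, all designs (exact) | 1.18 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Exchangeable, polynomial design (lower bound) | 1.00 | 1.01 | 1.16 | 1.44 | $\infty$ |
| I.i.d., all designs (exact) | 1 | 1 | 1 | 1 | 1 |

**Practical interpretation.** The factor $\kappa$ records inflation that occurs with non-vanishing probability, and this probability can be small. For $\gamma>\alpha$, Theorem 3.2 shows that its worst-case limit is at least $\gamma-\alpha$. The proof of the upper bound suggests a diagnostic: count the in-sample leverages close to one and compare the count with $\alpha n$. Algorithm 1 is an existence result, and its constants are far from practical.

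## 5 Conclusion

Over all designs, classical recovery by conformal methods extends to $p=o(n)$ and stops there. Beyond that point, the weight $(1+h)^{-1/2}$ in full conformal prediction attains the smallest possible inflation, which diverges as $p/n$ reaches $\alpha$. Methods that use independence can recover the Student interval in probability as long as $n-p\to\infty$. We have not determined the exact factor for polynomial regression or the optimal rate in Theorem 3.5.

## References

- Avron, H. and Boutsidis, C. (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34.
- Burnaev, E. and Vovk, V. (2014). Efficiency of conformalized ridge regression. *COLT*.
- Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190.
- Dereziński, M. and Warmuth, M. K. (2018). Reverse iterative volume sampling for linear regression. *JMLR* 19.
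- Fadnavis, S. (2026). Leverage-weighted conformal prediction. arXiv:2602.12693.
- Gibbs, I. and Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Gibbs, I. and Candès, E. J. (2025). Characterizing the training-conditional coverage of full conformal inference in high dimensions. arXiv:2502.20579.
- Hoff, P. (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R. J. and Wasserman, L. (2018). Distribution-free predictive inference for regression. *JASA* 113.
- Nouretdinov, I., V'yugin, V. and Gammerman, A. (2003). Transductive confidence machine is universal. *ALT*.
- Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* 187.
- Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Ann. Statist.* 51.
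- Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
- Vovk, V. (2025a). Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.
- Vovk, V. (2025b). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.
- Vovk, V. (2025c). Exchangeability and randomness for infinite and finite sequences. arXiv:2512.22162.
- Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.
- Vovk, V., Nouretdinov, I. and Gammerman, A. (2009). On-line predictive linear regression. *Ann. Statist.* 37.

---

# Supplementary Material

Appendix A.1 proves the upper bounds for full LWCP. Appendix A.2 develops the lower-bound tools, which Appendices A.3 and A.4 apply to two designs. Appendix A.5 analyzes Algorithm 1.

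## A Proofs

### A.1 Residual Geometry and Upper Bounds

If $D_{[n]}=0$, then $\mathcal I=\mathbb R$ and the upper bounds are trivial, so assume $D_{[n]}>0$. Let $\mathbf X_0$ be the training matrix, $h=h(X_N)$ and $\omega=\mathbf X_0A_{[n]}^{-1}X_N$, so that $\|\omega\|^2=h$. Let $M_0$ be the training residual projector, padded with a zero row and column.

The vector $(-\omega,1)$ is orthogonal to the columns of $\mathbf X$ and to the range of $M_0$. Counting dimensions gives
$$v_N=\frac{(-\omega,1)}{\sqrt{1+h}},\qquad M=M_0+v_Nv_N^\top. \tag{1}$$

Standardize a candidate response by
$$t=\frac{y-X_N^\top\hat\beta}{\sqrt{1+h}}=v_N^\top\mathbf y,$$
and let $\tilde{\mathcal C}$ be the image of $\mathcal C$. The true response corresponds to $T=v_N^\top\varepsilon$, where $\varepsilon\in\mathbb R^N$ is the noise vector. With $W=t_\nu(\alpha)\hat\sigma$,
$$|\mathcal C|/|\mathcal I|=|\tilde{\mathcal C}|/(2W). \tag{2}$$
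In $\mathcal G$, the law of $W/\sigma$ depends only on $\nu$, and $W/\sigma\to z(\alpha)$ in probability as $\nu\to\infty$.

Put $\rho_j=v_j^\top v_N$. Then $M_{jj}\rho_j^2=(v_N)_j^2$, and (1) gives $(M_0)_{jj}=M_{jj}(1-\rho_j^2)\le1-\rho_j^2$. Summing over $j$ and taking traces,
$$\sum_{j\le n}\rho_j^2\le p,\qquad\sum_{j\le N}M_{jj}\rho_j^2=1,\qquad\sum_{j\le N}(1-M_{jj})=p. \tag{3}$$

The $j$th score of full LWCP is $|\rho_jt+V_j|$, where $V_j=v_j^\top M_0\mathbf y$ does not depend on $t$. Hence
$$t\in\tilde{\mathcal C}\ \Longrightarrow\ (1-|\rho_j|)\,|t|\le|V_j|\ \text{ for at least }k_\alpha\text{ indices }j\le n. \tag{4}$$

**Proof of Theorem 3.2(1).** Here $k_\alpha\ge p+1$. By (3), one of the indices in (4) has $\rho_j^2\le p/k_\alpha$. Also $|V_j|\le\|M_0\mathbf y\|=\sqrt\nu\,\hat\sigma$. So every $t\in\tilde{\mathcal C}$ satisfies $|t|\le\sqrt\nu\,\hat\sigma/(1-\sqrt{p/k_\alpha})$, which is the claim. ∎

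**Proof of the upper bound in Theorem 3.1.** Let $\gamma<\alpha$ and $w>z((\alpha-\gamma)/(1-\gamma))$. Then $\gamma+(1-\gamma)\Psi(w)<\alpha$. Choose $\eta\in(0,1/2)$ so small that
$$\gamma'+(1-\gamma')a<\alpha,\qquad\text{where }\gamma'=\frac{\gamma}{1-\eta},\quad a=\Psi((1-\eta)w).$$

Condition on the covariates. Call $j\le n$ *good* if $M_{jj}\ge\eta$ and $|\rho_j|\le\eta$. By (3), the number of other indices is
$$n_{\rm bad}\le p/(1-\eta)+\eta^{-3}.$$

For good $j$, the variable $V_j=(M_0\varepsilon)_j/\sqrt{M_{jj}}$ is centered Gaussian with variance at most $\sigma^2$, and $(M_0)_{jj}\ge\eta/2$. The correlations $r_{ij}$ of these variables therefore satisfy
$$\sum_{j\text{ good}}r_{ij}^2\le\frac2\eta\sum_j\frac{(M_0)_{ij}^2}{(M_0)_{ii}}=\frac2\eta .$$

Let $Z$ count the good $j$ with $|V_j|>(1-\eta)w\sigma$. Each indicator has mean at most $a$. It is an even function of $V_j$, so its Hermite expansion has no linear term, and Mehler's formula bounds the covariances by $r_{ij}^2/4$. Thus $\operatorname{Var}Z\le n/(2\eta)$, while
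$$n_{\rm bad}+\mathbb EZ\le n\big(\gamma'+(1-\gamma')a\big)+o(n).$$

Since $k_\alpha=\alpha n+O(1)$, Chebyshev's inequality gives $n_{\rm bad}+Z<k_\alpha$ with probability $1-O(1/n)$, uniformly in the covariates. On this event (4) gives $\tilde{\mathcal C}\subset[-w\sigma,w\sigma]$. By (2), $\kappa\le w/z(\alpha)$. ∎

**Proof of Remark 3.4.** By (1), $M_{NN}=1/(1+h)$. Set $h=\infty$ when $D_{[n]}=0$. Exchangeability gives
$$\mathbb E\,\#\{j:M_{jj}<\eta\}\le N\,\mathbb P(h>1/\eta-1).$$
For any $\epsilon>0$, a small enough $\eta$ therefore gives $n_{\rm bad}\le\epsilon n$ with probability at least $1-\epsilon$ for large $n$. The preceding argument then applies to every $w>z(\alpha)$. ∎

### A.2 Tools for Lower Bounds

In the lower bounds, $\sigma=1$ and $D_{[n]}>0$ almost surely. For a given design, let $P$ be the law of $(\mathbf X,\varepsilon)$ with standard Gaussian noise, and put
$$\delta(w)=\sup_\beta\mathbb P\big(|\tilde{\mathcal C}|>2w\big)$$
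for this noise. By (2),
$$\sup_\beta\mathbb P\big(|\mathcal C|>K|\mathcal I|\big)\ge\delta(w)-\mathbb P(KW>w). \tag{5}$$

**Lemma A.1 (Diffuse prior).** Let $(\mathbf X,\varepsilon)$ have any law $Q$ with $D_{[n]}>0$ almost surely. Let $\beta\sim\mathcal N(0,s^2\mathbf I)$ be independent, and let the responses be $\mathbf X\beta+\varepsilon$. As $s\to\infty$, the law of $(\mathbf X,\varepsilon,\hat\beta)$ is within $o(1)$ in total variation of $Q^s=Q\otimes\mathcal N(0,s^2\mathbf I)$.

*Proof.* Given $(\mathbf X,\varepsilon)$, the estimate $\hat\beta$ is $\beta$ shifted by a vector that does not depend on $s$. The total variation caused by a fixed shift tends to zero. Apply dominated convergence. ∎

The training responses are determined by $(\mathbf X,\hat\beta,M_0\varepsilon)$, so $\tilde{\mathcal C}$ is a function of these and the seed. Lemma A.1 gives
$$P^s\big(|\tilde{\mathcal C}|>2w\big)\le\delta(w)+o(1),\qquad Q^s\big(T\notin\tilde{\mathcal C}\big)\le\alpha+o(1). \tag{6}$$
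The second bound holds if $Q$ is exchangeable and the method is exchangeably valid, or if $Q$ is i.i.d. and the method is i.i.d. valid. In either case validity holds for each $\beta$, and hence for the mixture.

Call an orthogonal projector $\Pi=\Pi(\mathbf X)$ on $\mathbb R^N$ *equivariant* if permuting the rows of $\mathbf X$ permutes its rows and columns in the same way.

**Lemma A.2 (Hidden directions).** Let $\Pi$ be equivariant with rank at most $d$, and put $\theta=\|v_N-\Pi v_N\|$. For every exchangeably valid method, $\lambda\ge1$ and $w,R>0$,
$$\delta(w)\ge e^{-R^2\lambda^2/2}\Big(\mathbb E\,\Psi\big(w\sqrt{\theta^2+\lambda^{-2}}\big)-\alpha-\frac d{R^2}\Big).$$

*Proof.* Under $Q$, let $\varepsilon\mid\mathbf X\sim\mathcal N(0,\mathbf I+(\lambda^2-1)\Pi)$. This law is exchangeable, and its precision matrix is $\mathbf I-(1-\lambda^{-2})\Pi$.

Under $Q^s$, condition on $\mathbf X$, $\hat\beta$, the seed, and the component of $\varepsilon$ orthogonal to $v_N$. This fixes $\tilde{\mathcal C}$ and leaves $T$ Gaussian with precision
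$$1-(1-\lambda^{-2})(1-\theta^2)\le\theta^2+\lambda^{-2}.$$
Among sets of measure at most $2w$, the interval centered at the mean has the largest Gaussian probability. By (6),
$$\alpha+o(1)\ge\mathbb E\,\Psi\big(w\sqrt{\theta^2+\lambda^{-2}}\big)-Q^s\big(|\tilde{\mathcal C}|>2w\big).$$

We have $dQ^s/dP^s\le\exp(\|\Pi\varepsilon\|^2/2)$, and Markov's inequality gives $Q(\|\Pi\varepsilon\|>R\lambda)\le d/R^2$. So the last probability in the display is at most $e^{R^2\lambda^2/2}(\delta(w)+o(1))+d/R^2$. Let $s\to\infty$. ∎

**Corollary A.3.** Let $\nu\to\infty$ and $g\in[0,1)$. Suppose that for every $\epsilon\in(0,1)$ there is a $d$ with the following property: for all large $n$, some design admits an equivariant $\Pi$ of rank at most $d$ with $\mathbb P(\theta\le\epsilon)\ge g-\epsilon$. Then every exchangeably valid method has $\kappa\ge\kappa_\alpha(g)$, even over these designs alone.

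*Proof.* Let $K<\kappa_\alpha(g)$. Choose $w>Kz(\alpha)$ with $g+(1-g)\Psi(w)>\alpha$. With $\lambda=1/\epsilon$, the expectation in Lemma A.2 is at least
$$(g-\epsilon)\,\Psi(\sqrt2\,\epsilon w)+(1-g)\,\Psi\big(w\sqrt{1+\epsilon^2}\big).$$
This exceeds $\alpha$ for small $\epsilon$. Fix such an $\epsilon$, and then take $R$ large. Now $\delta(w)$ is bounded away from zero as $n\to\infty$. Since $\mathbb P(KW>w)\to0$, inequality (5) finishes the proof. ∎

### A.3 The Ladder Design

For $L>1$, let $X=L^{U-1}G$, where $U$ is uniform on $[0,1]$ and $G$ is independent and uniform on the unit sphere. Almost surely the $U_i$ are distinct and any $p$ of the $G_i$ are linearly independent.

Among all $N$ points, call the $\nu$ with smallest $U_i$ *low*. Let the *pivot* $J$ be the point with the next smallest $U_i$. Let $\mathcal H$ be the event that the test point is not low, so that $\mathbb P(\mathcal H)=(p+1)/N$. On $\mathcal H$, let $B$ be the set of the $p$ training points that are not low.

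**Lemma A.4 (Ladder limit).** Fix $(U_i,G_i)_{i\le N}$ in $\mathcal H$ and let $L\to\infty$. Then $v_N\to\pm e_J$. Moreover, $M_0\varepsilon$ is a function of $\mathbf X$ and $\xi=\varepsilon_{\rm low}-F\varepsilon_B$, where the matrix $F=F(\mathbf X)$ tends to zero.

*Proof.* For $j\notin B$ write $G_j=\sum_{i\in B}c_{ji}G_i$. All $c_{ji}$ are nonzero. In the basis $(X_i)_{i\in B}$, the vector $X_j$ has coordinates $c_{ji}L^{U_j-U_i}$. A change of basis affects neither $M$ nor $M_0$.

In this basis the training matrix is $\binom{\mathbf I}{F}$ with $F\to0$. Subtracting $\binom{\mathbf I}{F}\varepsilon_B$ from the training noise leaves $(0,\xi)$, which proves the second claim.

Let $x$ be the coordinate vector of $X_N$. Then
$$\omega=\tbinom{\mathbf I}{F}(\mathbf I+F^\top F)^{-1}x=(x,0)+o(\|x\|).$$
If $J=N$, then $x\to0$. Otherwise $U_N>U_J=\min_{i\in B}U_i$, so $|x_J|\to\infty$ and $x_i/x_J\to0$ for $i\ne J$. In both cases (1) gives $v_N\to\pm e_J$. ∎

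**Limit laws.** Suppose that, given $\mathbf X$, the errors are independent $\mathcal N(0,\sigma_i^2)$, where the $\sigma_i\ge1$ depend only on $U_1,\dots,U_N$. On $\mathcal H$, the vector $(\xi,T)$ is then conditionally Gaussian. By Lemma A.4 its covariance tends to a nonsingular diagonal matrix, so its law converges in total variation.

Let $s\to\infty$ and then $L\to\infty$. By dominated convergence, at a cost of $o(1)$ in (6), we may assume that on $\mathcal H$, given $\mathbf X$, the variables
$$\hat\beta\sim\mathcal N(0,s^2\mathbf I),\qquad\xi_i\sim\mathcal N(0,\sigma_i^2)\ \ (i\text{ low}),\qquad T\sim\mathcal N(0,\sigma_J^2)$$
are independent. Write $Q^\circ$ for this law, and $P^\circ$ for the case $\sigma_i\equiv1$. The set $\tilde{\mathcal C}$ depends only on $(\mathbf X,\hat\beta,\xi)$ and the seed. Hence, on $\mathcal H$,
$$Q^\circ\big(T\in\tilde{\mathcal C},\ |\tilde{\mathcal C}|\le2w\mid\mathbf X\big)\le w/\sigma_J. \tag{7}$$
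Let $\Delta(w)$ be the supremum of $\delta(w)$ over $L$.

**Proof of Theorem 3.2(2).** Take $\sigma_J=\lambda$ and $\sigma_i=1$ otherwise. This law is exchangeable. On $\mathcal H$, the variables $(\mathbf X,\hat\beta,\xi)$ have the same law under $Q^\circ$ and $P^\circ$. So (6) and (7) give
$$\alpha\ge(p+1)/N-\Delta(w)-w/\lambda .$$
Let $\lambda\to\infty$, apply (5), and let $w\to\infty$. ∎

**Proof of the lower bound in Theorem 3.1.** If $\gamma>\alpha$, use Theorem 3.2(2). Otherwise $\nu\to\infty$. Take $\Pi=e_Je_J^\top$. By Lemma A.4, $\theta\to0$ on $\mathcal H$ as $L\to\infty$. So Corollary A.3 applies with $d=1$ and $g=\gamma$. ∎

For i.i.d. valid methods, the noise level of a point may depend only on that point.

**Lemma A.5.** Fix $\nu$ and $c>0$. Consider a sequence of i.i.d. valid methods for sizes $(n_i,p_i)$ with $n_i-p_i=\nu$ and $(p_i+1)/(n_i+1)\ge\alpha+c$. Then
$$\lim_{K\to\infty}\limsup_i\ \sup_{\mathcal G}\mathbb P\big(|\mathcal C|>K|\mathcal I|\big)>0 .$$

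*Proof.* Suppose not. The law of $W$ is fixed, so (5) gives $\limsup_i\Delta_i(w)\to0$ as $w\to\infty$.

*Step 1: Levels.* Fix an integer $q\ge2$, and give each point the level $\min(q^2,\lceil NqU\rceil)$. Let $\mathcal E$ be the event that $\mathcal H$ holds and the pivot has a higher level than every low point. The second condition holds if
$$U_{(\nu+1)}-U_{(\nu)}\ge1/(Nq)\qquad\text{and}\qquad NqU_{(\nu)}\le q^2-1 .$$
The spacing has density at most $N$, and $\mathbb E[NU_{(\nu)}]\le\nu$. Therefore
$$\mathbb P(\mathcal E)\ge\alpha+c-(2\nu+1)/q .$$

*Step 2: Noise scales.* Put $\lambda_1=1$. For $l=2,\dots,q^2$ in turn, put $R_l=\exp(q\nu\lambda_{l-1}^2/2)$, choose $w_l$ with
$$\limsup_i\Delta_i(w_l)<1/(q^3R_l),$$
and put $\lambda_l=\max(\lambda_{l-1},qw_l)$. Give each point of level $l$ the noise $\mathcal N(0,\lambda_l^2)$. This is an i.i.d. law. Fix $i$ so large that $\Delta_i(w_l)<1/(q^3R_l)$ for all $l$.

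*Step 3: Coverage.* Let $\mathcal E_l$ be the part of $\mathcal E$ on which the pivot has level $l$. There the coordinates of $\xi$ have standard deviations in $[1,\lambda_{l-1}]$. The likelihood ratio of $\xi$, under $Q^\circ$ relative to $P^\circ$, is at most $\exp(\|\xi\|^2/2)$. By Markov's inequality, this exceeds $R_l$ with conditional $Q^\circ$-probability at most $1/q$. Together with (6) and (7), this gives
$$Q^\circ\big(\mathcal E_l,\ T\in\tilde{\mathcal C}\big)\le\frac2q\,\mathbb P(\mathcal E_l)+R_l\Delta_i(w_l)+o(1).$$
The sum over $l$ is at most $3/q+o(1)$. Validity now requires $\alpha\ge\alpha+c-(2\nu+4)/q$, which is false for large $q$. ∎

**Proof of Theorems 3.2(3) and 3.5(3).** Theorem 3.2(3) is Lemma A.5 for a constant sequence.

If $\nu$ does not tend to infinity, pass to a subsequence on which it is constant. Then $(p+1)/N\to1$, and Lemma A.5 gives $\kappa=\infty$.

If $\nu\to\infty$, apply (6) with $Q=P$. Under $P^s$, the variable $T$ is standard normal and independent of $\tilde{\mathcal C}$, so $\delta(w)\ge\Psi(w)-\alpha$. For $K<1$, choose $w\in(Kz(\alpha),z(\alpha))$ in (5). This gives $\kappa\ge1$. ∎

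### A.4 Polynomial Regression

**Proof of Theorem 3.3.** Put $r(s)=\sqrt{1-s^2}$. Fix $r(\gamma)<b_1<b_2<b_3<1$, and choose $\gamma'\in(0,\gamma)$ with $r(\gamma')<b_1$.

*Step 1: A mixture representation.* Each coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform. So we may write $x_i=r(s_i)\cos\Theta_i$, with $s_i$ uniform on $[0,1]$ and $\Theta_i$ independent and uniform on $[0,\pi]$. The logarithmic potential of the arcsine law is
$$\mathbb E\log|y-r\cos\Theta|=\log(r/2)+\operatorname{arccosh}\big(\max(1,|y|/r)\big).$$

Let $\varphi_i(y)=\mathbf 1\{s_i\le\gamma'\}\log|y-x_i|$ and $\mu(y)=\mathbb E\varphi_i(y)$. Integrate the display over $s\in[0,\gamma']$. This shows that $\mu$ equals a constant $\mu_0$ on $|y|\le r(\gamma')$, and that $\mu\ge\mu_0+4c$ on $|y|\ge b_1$ for some $c>0$.

*Step 2: Near interpolation at the edges.* Since $x_i$ has a bounded density, $\mathbb E\varphi_i(y)^6$ is bounded uniformly in $|y|\le1$. A centered sum of at most $n$ independent such terms has sixth moment $O(n^3)$. So it exceeds $cn$ in absolute value with probability $O(n^{-3})$.

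Condition on points $j$ and $l$, and take a union bound over all pairs, including $j=l$. With probability tending to one,
$$\Big|\sum_{i\notin\{j,l\}}\varphi_i(x_l)-n\mu(x_l)\Big|\le cn+O(1)\qquad\text{for all }j,l\le N. \tag{8}$$

Let $\mathcal Z=\{i\le N:s_i\le\gamma'\}$. With probability tending to one, $|\mathcal Z|\le p$. Every $l\notin\mathcal Z$ has $|x_l|\le r(\gamma')$, so every $j$ with $|x_j|\ge b_1$ lies in $\mathcal Z$. For such $j$, the polynomial
$$f_j(y)=\prod_{i\in\mathcal Z\setminus\{j\}}(y-x_i)$$
has degree less than $p$ and vanishes at the other nodes of $\mathcal Z$. By (8), $|f_j(x_l)/f_j(x_j)|\le e^{-2cn+O(1)}$ for $l\notin\mathcal Z$.

Now $M_{jj}$ is the squared distance from $e_j$ to the column space of $\mathbf X$, which contains the value vector of $f_j/f_j(x_j)$. Hence
$$\sum_{j:\,|x_j|\ge b_1}M_{jj}\le N^2e^{-4cn+O(1)}. \tag{9}$$

*Step 3: Finitely many directions.* Let $\Xi=\operatorname{diag}(x_1,\dots,x_N)$ and $\Gamma=M\Xi M$. A unit vector $u$ in the range of $M$ has $u_j^2\le M_{jj}$. So (9) gives $|u^\top\Xi u|\le b_1+o(1)$, and $\|\Gamma\|\le b_2$ with probability tending to one.

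Let $\mathcal P_m\subset\mathbb R^N$ consist of the value vectors of polynomials of degree less than $m$, and put $\mathcal K_d=M\mathcal P_{p+d}$. Then $\dim\mathcal K_d\le d$. Since $\mathbf I-M$ maps into $\mathcal P_p$, we have $\mathcal K_d\subset\mathcal P_{p+d}$, and therefore $\Gamma\mathcal K_d\subset\mathcal K_{d+1}$.

Write $Me_N=e_N-f$ with $f\in\mathcal P_p$. Then $\Gamma Me_N=x_NMe_N-M\Xi f$, so $\Gamma v_N-x_Nv_N\in\mathcal K_1$. By induction,
$$\Gamma^dv_N-x_N^d\,v_N\in\mathcal K_d .$$

Let $\Pi$ project onto $\mathcal K_d$. It is equivariant, and $\theta\le(\|\Gamma\|/|x_N|)^d$. Since $\mathbb P(|x_N|\ge b_3)=1-b_3$,
$$\mathbb P\big(\theta\le(b_2/b_3)^d\big)\ge1-b_3-o(1).$$
Take $b_3$ close to $r(\gamma)$ and then $d$ large. Corollary A.3 applies with $g=1-\sqrt{1-\gamma^2}$. ∎

### A.5 Volume-Sampled Prediction

If $\tau\ge\alpha$, Algorithm 1 returns $\mathbb R$, and this does not happen for large $\nu$. So assume $\tau<\alpha\le1/2$. Then $k\le\nu/2$ and $m-p\ge\nu/2$.

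By the Cauchy–Binet formula, $D_S$ is the sum of the squared $p\times p$ minors with rows in $S$. Consequently, for $u\ge m$,
$$\sum_{S\subset[u],\,|S|=m}D_S=\binom{u-p}{m-p}D_{[u]}. \tag{10}$$

**Lemma A.6 (Volume sampling is nearly i.i.d.).** Let $Z_i=(X_i,Y_i)$ be i.i.d. from any law. Fix $m\in\{n-k,\dots,n-1\}$, and let $Z_S$ be the ordered subsample of Step 3. For every measurable $f$ with values in $[0,1]$,
$$\mathbb E\big[f(Z_S)\mathbf 1\{D_{[n]}>0\}\big]\le\mathbb Ef(Z_1,\dots,Z_m)+\tau .$$

*Proof.* Put $j=n-m$, and for $l\ge1$ put $c_l=\prod_{i=1}^l\frac{m-p+i}{m+i}$. By (10) and exchangeability, the left side equals $\mathbb E[f(Z_1,\dots,Z_m)\Lambda]$, where
$$\Lambda=c_j^{-1}\,\mathbb E\big[D_{[m]}/D_{[m+j]}\mid X_1,\dots,X_m\big]$$
and $0/0=0$. It suffices to prove $\mathbb E(\Lambda-1)_+\le\tau$.

First suppose that $X$ has a density, and extend the i.i.d. sequence. By (10) and exchangeability, $\mathbb E[D_{[m]}/D_{[m+l]}]=c_l$ for every $l$. In particular $\mathbb E\Lambda=1$.

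For $A$ positive definite and $B,B'$ positive semidefinite, $(A+B)^{-1}\preceq A^{-1}$ implies
$$\frac{\det(A+B+B')}{\det(A+B)}\le\frac{\det(A+B')}{\det A}.$$
Equivalently,
$$\frac{\det A}{\det(A+B)}\cdot\frac{\det A}{\det(A+B')}\le\frac{\det A}{\det(A+B+B')}.$$
Apply this with $A=A_{[m]}$ and with $B,B'$ the Gram matrices of the next two blocks of $j$ points. The blocks are independent, so
$$\mathbb E\Lambda^2\le\frac{c_{2j}}{c_j^2}\le\prod_{i=1}^j\Big(1+\frac j{m-p+i}\Big)\le e^{2\tau^2}\le1+4\tau^2 .$$
Hence $\mathbb E(\Lambda-1)_+=\frac12\mathbb E|\Lambda-1|\le\tau$.

For a general law, replace $X_i$ by $X_i+\epsilon G_i$ with independent standard Gaussian vectors $G_i$, and let $\epsilon\to0$. The determinant ratios lie in $[0,1]$, so dominated convergence gives $\Lambda_\epsilon\to\Lambda$ on $\{D_{[m]}>0\}$. Elsewhere $\Lambda=0$. Fatou's lemma gives the same bound. ∎

**Proof of Theorem 3.5(1).** Take an i.i.d. sequence of length $n$ in its natural order. Define $E_j$ as in Step 4 for $n-k\le j<n$, and put
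$$F_m=E_m\mathbf 1\Big\{\sum_{j=n-k}^{m-1}E_j<b\Big\}.$$
For every realization, $\sum_mF_m\le b$.

Let $f$ be the probability that Steps 4 and 5 miss a fresh point, as a function of the ordered subsample. Then $\mathbb Ef(Z_1,\dots,Z_m)=\mathbb EF_m$. There is no error when $D_{[n]}=0$, so Lemma A.6 gives
$$\mathbb P(Y_N\notin\mathcal C)\le\frac1k\sum_m(\mathbb EF_m+\tau)\le\frac bk+\tau\le\alpha .$$

In $\mathcal G$, the set $S$ is independent of the noise given the covariates. The output contains $\mathcal I_S^{\alpha_0}(X_N)$, whose conditional coverage is $1-\alpha_0\ge1-\alpha$. ∎

**Proof of Theorem 3.5(2).** Condition on covariates with $D_{[n]}>0$. All bounds below are uniform in them and in $(\beta,\sigma)$.

*Step 1: The budget is rarely exhausted.* Fix $S$ and its order. We have $E_j=0$ until $S_j$ has full rank. From then on, repeated use of (1) shows that the standardized one-step errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the initial residual sum of squares. Each adds its square to that sum. Successive ratios of partial sums of independent chi-square variables are independent, so these $E_j$ are independent Bernoulli$(\alpha_0)$.

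Now $\alpha-\alpha_0\sim\alpha k^{-1/2}\log k$ and $\tau\le k^{-1/2}$, so $(b-\alpha_0k)/\sqrt k\to\infty$. By Chebyshev's inequality, $\mathcal C=\mathcal I_S^{\alpha_0}(X_N)$ with probability tending to one.

*Step 2: The leverage barely changes.* Write $h_S=h_S(X_N)$, and note that $h_S\ge h$. If $D_S>0$, then $h_SD_S=D_{S\cup\{N\}}-D_S$. This is the sum of the squared minors formed by the test row and $p-1$ rows of $S$. Counting the sets $S$ that contain a given $p-1$ rows,
$$\sum_{|S|=m,\ D_S>0}h_SD_S\le\binom{\nu+1}{m-p+1}\,h\,D_{[n]} .$$
Dividing by (10) gives
$$\mathbb E[h_S\mid m]\le h\,\frac{\nu+1}{m-p+1}\le h\Big(1+\frac{2k}\nu\Big).$$
Thus $(h_S-h)/(1+h)=O_P(k/\nu)$.

*Step 3: The endpoints agree.* Given $S$, the centers of $\mathcal I_S^{\alpha_0}(X_N)$ and $\mathcal I$ differ by a $\mathcal N(0,\sigma^2(h_S-h))$ variable, because $\operatorname{Cov}(\hat\beta_S,\hat\beta)=\sigma^2A_{[n]}^{-1}$. Both $\hat\sigma_S$ and $\hat\sigma$ equal $\sigma(1+O_P(\nu^{-1/2}))$. Both Student quantiles equal $z(\alpha)+O(k^{-1/2}\log k)$. The endpoints therefore differ by $|\mathcal I|\cdot O_P(\nu^{-1/6}\log\nu)$. ∎
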